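# Root-n estimation and a staircase of efficiency bounds for simple real eigenvalues of Hölder transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain in $[0,1]^d$ whose transition density with respect to a measure $\nu$ is $s$-Hölder and bounded away from zero. We show that a simple real eigenvalue $\lambda\neq0,1$ of the transition operator, singled out by a given disc, can be estimated from one trajectory at the rate $n^{-1/2}$, for every known $s>0$ and every $d$. The measure $\nu$ is unknown. It is arbitrary if $s\le1$ and comparable to Lebesgue measure if $s>1$. The limit variance $V_M$ is explicit and has order $|\lambda|^{-2M}$, where $M=\max(1,\lfloor d/2s\rfloor)$. When $\nu$ is Lebesgue measure and $d/2s\notin\{2,3,\dots\}$, we prove that $V_M$ is the exact local asymptotic minimax variance. For Lebesgue $\nu$ and $s<d/4$, the rate is thus parametric although the classical information bound $V_1$ is unattainable. In the same range, independent transitions from uniform starting points do not allow the rate $n^{-1/2}$ at all.

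**Keywords:** transition density; spectral gap; efficiency bound.

**Mathematical subject classification:** 62M05, 62G05, 62G20.

## 1 Introduction

Roussas (1969) introduced kernel estimators of the transition density of a Markov chain. Dorea (2002) proved their strong consistency for uniformly ergodic chains with

$$P(x,dy)=t(x,y)\,\nu(dy),\qquad x,y\in E\subset R^d, \tag{1}$$

where $\nu$ is a general known measure. The constants in her exponential bounds depend on the geometric rate at which the chain forgets its starting point. For bounded positive $t$, that rate is determined by the eigenvalues of $P$. We ask how precisely these eigenvalues can be recovered from $X_1,\dots,X_n$.

For an $s$-Hölder density, the rate for estimating $t$ itself is about $n^{-s/(2s+2d)}$; see Sart (2014), and Löffler and Picard (2021) for gains under spectral decay. Eigenvalues were estimated by Hsu et al. (2019) on finite state spaces, and by Kostic et al. (2023) under reproducing kernel assumptions. Christensen (2017) obtained efficient root-$n$ estimators of a principal eigenvalue under conditions that make the approximation bias negligible.

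The information calculus for Markov chains (Greenwood and Wefelmeyer (1995)) gives a variance bound $V_1$ that does not involve $s$ or $d$. Such bounds need not be attainable (Ritov and Bickel (1990)). For nonlinear functionals of independent data there are typically two regimes: the bound is attained when $s>d/4$, and the rate $n^{-1/2}$ is lost when $s<d/4$. See Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2009).

We show that a trajectory behaves differently. For positive Hölder densities and a simple real eigenvalue, the rate $n^{-1/2}$ holds for all $s$ and $d$ (Theorem 1). When $s\le 1$, the measure $\nu$ may be any unknown measure, discrete, singular or mixed. The dimension enters through the variance instead. For Lebesgue $\nu$, the optimal variance jumps each time $s$ falls below one of $d/4,\ d/6,\ d/8,\dots$, and we find its exact value between the jumps (Theorem 2). Below $d/4$, independent transitions from uniform starting points are worse by a power of $n$ (Theorem 3).

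Our estimator is a quotient of weighted transition counts, as is Dorea's, but it uses lags up to $M$:

$$\lambda_n=\frac{\sum_i \hat g(X_i)\sum_{a=0}^{M-1}\hat f_a(X_{i+a+1})}{\sum_i \hat g(X_i)\sum_{a=0}^{M-1}\hat f_a(X_{i+a})}. \tag{2}$$

It is known in molecular dynamics that longer lags reduce the discretization error of eigenvalues (Djurdjevac, Sarich and Schütte (2012)). Memory expansions in the manner of Mori (1965) serve the same purpose (Cao et al. (2020)). We combine such an expansion with independent subsamples, an idea used by Newey and Robins (2018). The lower bound shows that the variance added by these lags is unavoidable. Its alternatives store information about the past, for several steps, in the fine position of the current state.

## 2 Preliminaries and Main Results

Let $\|\cdot\|_s$ be the Hölder norm. It bounds the derivatives of order less than $s$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the derivatives of order $\lceil s\rceil-1$. Fix $s>0$, $L>1$ and an open disc $D\subset\mathbb C$ with real centre whose closure contains neither $0$ nor $1$. The disc specifies which eigenvalue is wanted.

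**Condition 1.** (a) $E$ is a Borel subset of $[0,1]^d$, and $t$ is the restriction to $E^2$ of a function on $[0,1]^{2d}$ with $\|t\|_s\le L$ and $t\ge1/L$.

(b) If $s>1$, then $E=[0,1]^d$ and $\nu$ has a Lebesgue density with values in $[1/L,L]$. If $s\le1$, nothing further is required of $\nu$.

(c) Let $\pi$ be the stationary law. The spectrum of $P$ on $L^2(\pi)$ meets $\overline D$ in one algebraically simple eigenvalue $\lambda\in D$, and $\|(z-P)^{-1}\|\le L$ for $z\in\partial D$.

We write $\langle v,w\rangle=\int vw\,d\pi$, and $\|\cdot\|$ for the norm of $L^2(\pi)$ and its operator norm.

**Remark 1.** (a) Let $p(y)=\int t(x,y)\pi(dx)$ and $k(x,y)=t(x,y)/p(y)$. Then $P(x,dy)=k(x,y)\pi(dy)$, with $L^{-2}\le k\le L^2$ and $\|k\|_s\le C$. The reversed chain has operator $P^*$ and density $k(y,x)$.

Since $P\ge L^{-2}\pi$, the chain contracts by the factor $1-L^{-2}$, both in total variation and on centred functions in $L^2(\pi)$. Under stationarity it follows that

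$$\operatorname{Var}\sum_{i=1}^n\phi(X_i,\dots,X_{i+M})\le Cn\,E\phi(X_0,\dots,X_M)^2. \tag{3}$$

(b) By conjugation symmetry, $\lambda$ is real. Choose real $f,g$ with
$$Pf=\lambda f,\qquad P^*g=\lambda g,\qquad \|f\|=\langle g,f\rangle=1.$$
The spectral projection is $v\mapsto\langle g,v\rangle f$, so $1\le\|g\|\le C$. Both functions are centred, and the eigenvalue equations show that they are bounded.

(c) We use the following facts from Kato (1966). Every operator $P'$ close enough to $P$ has exactly one eigenvalue in $D$, and it is simple. This eigenvalue and its spectral projection are analytic in $P'$ and move by $O(\|P'-P\|)$.

**Definition 1.** Put $e(x,y)=f(y)-\lambda f(x)$ and $\eta(x,y)=g(x)-\lambda g(y)$. For the stationary chain and $M\ge1$, let

$$V_M=\lambda^{2-2M}\,E\big[g(X_0)^2e(X_{M-1},X_M)^2\big]. \tag{4}$$

**Remark 2.** We have $E[e(X_0,X_1)\mid X_0]=0$ and $E[\eta(X_0,X_1)\mid X_1,X_2,\dots]=0$. Both conditional variances are at least $L^{-2}$. Hence $L^{-2}\le\lambda^{2M-2}V_M\le C$. Substituting $g(X_0)=\eta(X_0,X_1)+\lambda g(X_1)$ in (4) and iterating gives

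$$V_M=V_1+\sum_{\ell=2}^M\lambda^{2-2\ell}E\big[\eta(X_0,X_1)^2e(X_{\ell-1},X_\ell)^2\big], \tag{5}$$

so $V_1<V_2<\cdots$. The canonical gradient of $\lambda$ is $g(x)e(x,y)$, so $V_1$ is the classical information bound.

We need three known tools. Short proofs of the first two, in the forms used here, are given in Section 3.

**Lemma 1.** (Ermakov and Zolotukhin (1960); see also Dereziński, Warmuth and Hsu (2022)). *Let $\phi_1,\dots,\phi_\kappa$ be orthonormal real functions of a random element $W$, and let $Y(W)$ be square integrable. Let $(W_1,\dots,W_\kappa)$ have density $\det(\phi_j(W_r))^2/\kappa!$ with respect to the product law. Define $c_1,\dots,c_\kappa$ by $\sum_jc_j\phi_j(W_r)=Y(W_r)$ for all $r$. Then*
$$Ec_j=E[Y(W)\phi_j(W)]\quad\text{and}\quad Ec_j^2\le EY(W)^2.$$

**Lemma 2.** (After Dobrushin (1996)). *Let $\xi_1,\dots,\xi_n$ be complex random variables, each a function of some members of an independent family. Suppose that each shares arguments with at most $\Delta\ge1$ of the others. Put $Z(S)=E\prod_{i\in S}(1+\xi_i)$. There is $r(\Delta)>0$ such that, if all $|\xi_i|\le r(\Delta)$, then*
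$$Z(S)\ne0\quad\text{and}\quad\Big|\frac{Z(S\cup\{i\})}{Z(S)}-1\Big|\le\frac12\qquad\text{for all }S\text{ and }i\notin S.$$

**Lemma 3.** (Van Trees inequality; Gill and Levit (1995)). *Consider densities on a cube, indexed by $\theta$ in a closed interval of length $2A$. Suppose that they are bounded away from zero, continuously differentiable in $\theta$ with bounded derivative, and have Fisher information at most $I$. If $\Lambda$ is a real $C^1$ function with $|\Lambda'|\ge a$, then every estimator $T$ satisfies*
$$\sup_\theta E_\theta(T-\Lambda(\theta))^2\ge \frac{a^2}{I+10/A^2}.$$

Throughout, estimators may use auxiliary randomization.

**Theorem 1.** *Let $M\ge1$ be an integer with $2(M+1)s>d$. There are estimators $\lambda_n$ of the form (2), and estimators $\hat V_n$, whose construction uses only $s,d,M$ and $D$, such that*

$$\sqrt{n/V_M}\,(\lambda_n-\lambda)\Rightarrow N(0,1)\qquad\text{and}\qquad \hat V_n/V_M\to1\ \text{ in probability}. \tag{6}$$

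*Both limits are uniform over the chains satisfying Condition 1 and over their initial laws.*

For the lower bounds, let $\nu$ be Lebesgue measure on $E=[0,1]^d$, and let $t_0$ satisfy Condition 1. Let $U$ range over $\|\cdot\|_s$-neighbourhoods of $t_0$ in the set of transition densities. We take them small enough that Condition 1 holds on $U$ with a common, possibly larger, $L$. For the stationary chain put

$$\mathcal R(U)=\lim_{B\to\infty}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{t\in U}E_t\min\{n(T_n-\lambda(t))^2,B\}.$$

**Theorem 2.** *Let $M\ge1$ be an integer such that $M=1$ or $2Ms<d$. Then $\mathcal R(U)\ge V_M(t_0)$ for every $U$. Consequently, if $d/2s\notin\{2,3,\dots\}$, then*

$$\inf_U\mathcal R(U)=V_M(t_0)\qquad\text{with }M=\max(1,\lfloor d/2s\rfloor). \tag{7}$$

**Theorem 3.** *Let $s<d/4$. Suppose that the data are instead $n$ independent pairs $(X_i,Y_i)$, where $X_i$ is uniform on $[0,1]^d$ and $Y_i$ has conditional density $t(X_i,\cdot)$. Then, for every $U$,*

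$$\liminf_{n\to\infty}\ n^{8s/(4s+d)}\inf_{T_n}\sup_{t\in U}E_t(T_n-\lambda(t))^2>0.$$

**Remark 3.** (a) The lower bound allows the estimator to know $\nu$ and $t_0$, while the estimator attaining it knows neither. Reversibility is not part of the model.

(b) If $d/2s$ is an integer $M\ge2$, the theorems give only $V_{M-1}\le\inf_U\mathcal R(U)\le V_M$. We do not determine the value at these points.

(c) Theorem 2 also applies to $t_0$ with any smaller $s$, and $V_M\to\infty$. Hence no estimator is uniformly root-$n$ consistent on a supremum norm neighbourhood of $t_0$ among continuous densities.

## 3 Proof of the Results

**Proof of Lemma 1.** By Cramer's rule, $c_j=\det_j/\det$, where $\det_j$ has $Y$ in place of $\phi_j$. Under the product law, Andréief's identity reads
$$E[\det(\phi'_j(W_r))\det(\phi''_j(W_r))]=\kappa!\,\det(E\phi'_j\phi''_l).$$
Applied to $\det_j\cdot\det$, it gives the mean. Applied to $\det_j^2$, it bounds $Ec_j^2$ by a Gram determinant, which is at most $EY^2$ by Hadamard's inequality. □

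**Proof of Lemma 2.** Join two indices when their variables share an argument, and use induction on $|S|$. Expand $\xi_i\prod_{j\in S}(1+\xi_j)$ and group the terms by the connected component $T$ of $i$. This gives

$$Z(S\cup\{i\})-Z(S)=\sum_TE\Big[\prod_{j\in T}\xi_j\Big]Z(S\setminus\overline T),$$

where $\overline T$ consists of $T$ and its neighbours. By induction, $|Z(S\setminus\overline T)|\le2^{(\Delta+1)|T|}|Z(S)|$. At most $\Delta^{2m}$ connected sets of size $m$ contain $i$. So the right side is at most $|Z(S)|\sum_{m\ge1}(r\Delta^22^{\Delta+1})^m$, which is at most $|Z(S)|/2$ for small $r$. □

**Proof of Theorem 1.** All bounds below are uniform under Condition 1. The exponent $c>0$ may decrease from line to line, and depends only on $s,d,M$.

Put $\alpha=\min(s/d,1/2)$. Since $(M+1)\alpha>1/2$, we can choose $\delta\in(0,1/2)$ with $(1-\delta)(M+1)\alpha>1/2$. Let $J\asymp n^{1-\delta}$ and $J_0\asymp n^{\delta/2}$ be powers of $2^d$.

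(i) *Splitting the sample.* From the first $n/\log n$ observations, extract windows $(X_i,\dots,X_{i+M})$ separated by gaps of length $\lceil\log^2n\rceil$. After one more gap, the remaining $n(1-o(1))$ observations form the main sample.

By Remark 1(a), at a cost $o(1)$ in total variation we may treat the windows and the main sample as independent and stationary. We use a bounded number of disjoint batches, each of $N=\lfloor n/\log^4n\rfloor$ windows. On the events of vanishing probability where a step below cannot be carried out, define the estimators arbitrarily.

(ii) *Two partitions.* We construct nested partitions with $J$ and $J_0$ cells, whose $\pi$-masses have order $1/J$ and $1/J_0$. Let $H$ be the space of functions that are polynomials of degree less than $s$ on each fine cell. Let $H_0\subset H$ consist of the functions constant on coarse cells. Denote the orthogonal projections by $\Pi$ and $\Pi_0$, and put $Q=I-\Pi$. The partitions will satisfy

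$$\rho:=\max(\|QP\|,\|PQ\|)\le CJ^{-\alpha},\qquad \|(I-\Pi_0)P\|+\|P(I-\Pi_0)\|\le Cn^{-c}. \tag{8}$$

In particular, $\rho^{M+1}=o(n^{-1/2})$.

If $s>1$, take regular dyadic grids. Taylor's formula for $k$ in each variable gives (8).

If $s\le1$, let $\Gamma:[0,1]\to[0,1]^d$ be the Hilbert curve, which is onto and $1/d$-Hölder. Attach an independent uniform variable to each state. This preserves $k$, $\lambda$ and $V_M$, and the resolvent stays bounded on $\partial D$. Order the enlarged states first by $\min\Gamma^{-1}(x)$ and then by the uniform variable.

Take the starting points of $J\lfloor N/J\rfloor$ windows from one batch. Cut at their order statistics into $J$ intervals with equal counts. The masses of these cells are sums of uniform spacings. By Chernoff's bound they all lie in $[1/(2J),2/J]$ with probability tending to one.

The $x$-projection of the $j$th cell lies in $\Gamma(I_j)$, for intervals $I_j$ with $\sum_j|I_j|\le1$. Bounding operator norms by Hilbert–Schmidt norms and using concavity, we get
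$$\rho^2\le \frac CJ\sum_j|I_j|^{2s/d}\le CJ^{-2\alpha}.$$
The coarse cells are unions of $J/J_0$ consecutive cells, and the same argument applies to them. From now on we condition on the partitions.

(iii) *Unbiased estimators of operators.* For $1\le\ell\le M$, let $G_\ell=\Pi P^\ell|_H$. Let $\kappa$ be the dimension of the polynomials of degree less than $s$.

Given a batch, group the windows starting in each fine cell into $\kappa$-tuples. Accept a tuple with probability $(\det/\kappa!)^2$. Here $\det$ is the determinant of the monomials at its starting points, with the cell rescaled to the unit cube. If $s\le1$, then $\kappa=1$ and every window is accepted. If $s>1$, the mean acceptance probability is bounded below, by Condition 1(b) and Andréief's identity.

Keep the first $m=\lfloor N/(J\log n)\rfloor$ accepted tuples in each cell. There are enough of them with probability tending to one, so we may compute as though the batch were infinite.

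For $w\in H$ and each retained tuple, interpolate the values $w(X_{i+\ell})$ at the points $X_i$ by a polynomial. On each cell, let $\hat G_\ell w$ be the average of these $m$ polynomials. This defines a linear map on $H$ without using $\pi$.

Apply Lemma 1 within each cell. Since $P^\ell(w^2)\le L^2\|w\|^2$ and the cells have mass $O(1/J)$, we obtain

$$E\hat G_\ell=G_\ell,\qquad E|\langle v,(\hat G_\ell-G_\ell)w\rangle|^2\le C\sigma_n^2\|v\|^2\|w\|^2,\qquad\sigma_n^2=\frac{\log^5n}{n}. \tag{9}$$

Summing over $v$ in an orthonormal basis of $H$ gives $E\|(\hat G_\ell-G_\ell)w\|^2\le CJ\sigma_n^2\|w\|^2$. In particular, $E\|\hat G_\ell w\|^2\le C\|w\|^2$.

Now let $W=W_1\cdots W_q$ with $q$ bounded. Suppose that each factor is either a deterministic operator of bounded norm, or a $\hat G_\ell$ from a batch used by no other factor. We have
$$W-EW=\sum_j(EW_1)\cdots(EW_{j-1})(W_j-EW_j)W_{j+1}\cdots W_q.$$
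Applying (9) to each term, conditionally on the factors to its right, gives

$$E|\langle v,(W-EW)w\rangle|^2\le C\sigma_n^2\|v\|^2\|w\|^2. \tag{10}$$

(iv) *Pilot estimates.* Repeat the construction of $\hat G_1$ on a new batch, with the coarse cells, $J_0$ in place of $J$, and constants in place of polynomials. This gives $\tilde P:H\to H_0$ with mean $\Pi_0P|_H$. By (9), its mean squared Hilbert–Schmidt error is at most $CJJ_0\sigma_n^2\le Cn^{-c}$. Reversed windows give $\tilde P':H_0\to H_0$ in the same way. By (8), with probability tending to one,

$$\|\tilde P-G_1\|+\|\tilde P'\Pi_0-P^*\|\le n^{-c}. \tag{11}$$

Take a real eigenvector of $\tilde P'$ for its eigenvalue in $D$. Normalize its $J_0$ values to have mean square one, and truncate them at $\pm\log n$. Call the result $\hat g$. By Remark 1(b) and (c), there is a scalar $c_1$ such that

$$\hat g\in H,\qquad|\hat g|\le\log n,\qquad\|\hat g-c_1g\|\le Cn^{-c}. \tag{12}$$

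Both $c_1$ and $c_2=\langle g,\hat g\rangle$ are bounded and bounded away from zero. From now on we also condition on the pilot estimates.

(v) *The memory expansion.* On $H$, define $K_\ell=\Pi P(QP)^{\ell-1}$. Then $K_1=G_1$, and $\|K_\ell\|\le\rho^\ell$ for $\ell\ge2$. Induction gives, on $H$,

$$(QP)^j=P^j-\sum_{\ell=1}^jP^{j-\ell}K_\ell,\qquad K_{j+1}=G_{j+1}-\sum_{\ell=1}^jG_{j+1-\ell}K_\ell. \tag{13}$$

Let $K(z)=\sum_{\ell\ge1}z^{1-\ell}K_\ell$, and let $K^M(z)$ be the sum of its first $M$ terms. On $\overline D$ they differ by $O(\rho^{M+1})$.

Suppose that $(z-P)w=v\in H$. Then $Qw=z^{-1}QPw$, and therefore

$$w=\sum_{j\ge0}(z^{-1}QP)^j\Pi w,\qquad(z-K(z))\Pi w=v. \tag{14}$$

For $z\in\partial D$, it follows that $(z-K(z))^{-1}=\Pi(z-P)^{-1}|_H$. By (11), $(z-\tilde P)^{-1}$ is also bounded there. Taking $z=\lambda$ and $v=0$ in (14) shows that $u=c_2\Pi f$ satisfies $K(\lambda)u=\lambda u$.

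For $0\le a<M$ put

$$B_a(z)=z^{-a}\Big(I-\sum_{\ell=1}^{M-1-a}z^{-\ell}K_\ell\Big),\qquad f_a=B_a(\lambda)u,\qquad F=\sum_{a<M}P^af_a.$$

By (13), $F=\sum_{j<M}(\lambda^{-1}QP)^ju$. Hence

$$\|\Pi(P-\lambda)F\|=\|(K^M(\lambda)-K(\lambda))u\|=o(n^{-1/2}). \tag{15}$$

Also $f_{M-1}=\lambda^{1-M}u$, while $K(\lambda)u=\lambda u$ gives $\|f_a\|=O(\rho^2)$ for $a<M-1$.

Finally, put $u(z)=\Pi(z-P)^{-1}\hat g$. Its only pole in $D$ is simple, at $\lambda$, with residue $u$. So

$$f_a=\oint B_a(z)u(z)\,dz, \tag{16}$$

where integration is over $\partial D$, normalized by $\oint dz/(z-\lambda)=1$.

(vi) *The weights $\hat f_a$.* By (13), each $K_\ell$ with $\ell\le M$ is a polynomial in $G_1,\dots,G_M$ whose monomials have at most $M$ factors. Take $M$ new batches, and estimate the $j$th factor of every monomial from the $j$th batch. This gives unbiased estimators of $K^M(z)$ and $B_a(z)$.

Let $\hat K^{(1)},\dots,\hat K^{(R)}$ be independent estimators of $K^M$ of this kind. Let the $\hat B_a$ come from a further set of batches. Starting from $\hat u_0=0$, define

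$$\hat u_r(z)=(z-\tilde P)^{-1}\big\{\hat g+[\hat K^{(r)}(z)-\tilde P]\hat u_{r-1}(z)\big\},\qquad\hat f_a=\oint\hat B_a(z)\hat u_R(z)\,dz.$$

The $\hat f_a$ are real by conjugation symmetry. The vector $u(z)$ is a fixed point of this recursion when $\hat K^{(r)}$ is replaced by $K$. Independence and (11) therefore give
$$\|E\hat u_r(z)-u(z)\|\le Cn^{-c}\|E\hat u_{r-1}(z)-u(z)\|+C\rho^{M+1}.$$
Choose the constant $R$ with $cR>1/2$. Use (16) for the mean of $\hat f_a$, and (10) for each product in the expansion of $\hat B_a(z)\hat u_R(z)$. This yields

$$\|E\hat f_a-f_a\|=o(n^{-1/2}),\qquad E\langle v,\hat f_a-E\hat f_a\rangle^2\le C\sigma_n^2\|v\|^2\quad(v\in L^2(\pi)\text{ real}). \tag{17}$$

Summing over a basis of $H$ also gives $\|\hat f_a-f_a\|=O_P(n^{-c})$.

(vii) *The limit law.* Define $\lambda_n$ by (2), with the sums taken over the main sample. Denote the summands of the numerator and denominator by $Z_i'$ and $Z_i$, and put $Y_i=Z_i'-\lambda Z_i$. With bars denoting averages, $\lambda_n-\lambda=\bar Y/\bar Z$.

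Let $\hat F=\sum_aP^a\hat f_a$. Since $(P^*-\lambda)g=0$, the mean of $Y_i$ given the weights is

$$\langle\hat g,(P-\lambda)\hat F\rangle=\langle\hat g,\Pi(P-\lambda)F\rangle+\langle\hat g-c_1g,(P-\lambda)(\hat F-F)\rangle.$$

By (12), (15) and (17), this is $o(n^{-1/2})+O_P(n^{-c}\sigma_n)=o_P(n^{-1/2})$.

Let $\psi_i=\lambda^{1-M}g(X_i)e(X_{i+M-1},X_{i+M})$. By (12) and the bounds on $f_a$ and $\hat f_a-f_a$, the conditional $L^2$ norms of
$$Y_i-c_1c_2\psi_i\qquad\text{and}\qquad Z_i-c_1c_2\lambda^{1-M}g(X_i)f(X_{i+M-1})$$
are $O_P(n^{-c}\log n)$. So (3) gives $\bar Z=c_1c_2+o_P(1)$ and

$$\lambda_n-\lambda=\bar\psi+o_P(n^{-1/2}).$$

The $\psi_i$ are uniformly bounded martingale differences. By (3), their empirical second moment is $V_M+o_P(1)$, and $V_M\ge L^{-2}$. The martingale central limit theorem applies along any sequence of chains satisfying Condition 1, which proves the first part of (6).

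For the second part, let $\hat V_n$ be the average of $(Z_i'-\lambda_nZ_i)^2/\bar Z^2$. The same $L^2$ approximations give $\hat V_n=V_M+o_P(1)$. □

**Proof of Theorem 2.** Here $P,\pi,\lambda,f,g,e,\eta$ and $V_M$ refer to $t_0$. If $M=1$, all sums over $\ell\ge2$ are empty.

(i) *The alternatives.* Fix $\epsilon\in(0,1)$ and $A>0$. By smoothing a function with values $\pm1$, choose $\beta\in C_c^\infty((0,1)^d)$ with
$$\int\beta=0,\qquad\int\beta^2=1,\qquad\int\beta^4\le1+\epsilon.$$
Divide the cube into $J=h^{-d}\asymp n^{1+\delta}$ cells of side $h$, where $\delta>0$. If $M\ge2$, choose $\delta$ so that $(1+\delta)s/d<1/(2M)$. Let $\beta_h(x)=\beta(x/h\bmod1)$, and let $y^*$ be the centre of the cell of $y$.

For $2\le\ell\le M$, define

$$a_{\ell j}(x,y)=\begin{cases}t_0(x,y^*)\eta(x,y^*)\beta_h(y),&j=1,\\ \beta_h(x)t_0(x,y^*)\beta_h(y),&1<j<\ell,\\ \beta_h(x)t_0(x,y)e(x,y),&j=\ell.\end{cases}$$

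For $1\le j<\ell$, let $\omega_{\ell j}$ be a random function that is constant on each cell. All its values, over all $\ell$, $j$ and cells, are independent and uniform on the unit circle. Put $\omega_{\ell0}=\omega_{\ell\ell}=1$ and
$$A_{\ell j}(x,y)=\omega_{\ell,j-1}(x)\,a_{\ell j}(x,y)\,\overline{\omega_{\ell j}(y)}.$$
Each $A_{\ell j}(x,\cdot)$ has integral zero. Since $\beta_h$ vanishes near the cell boundaries, $\|A_{\ell j}\|_s=O(h^{-s})$.

For complex parameters $\tau,z_{\ell j},z'_{\ell j}$, let

$$t(x,y)=t_0(x,y)\{1+\tau g(x)e(x,y)\}+\sum_{\ell=2}^M\sum_{j=1}^\ell\big\{z_{\ell j}A_{\ell j}(x,y)+z'_{\ell j}\overline{A_{\ell j}(x,y)}\big\}. \tag{18}$$

For $|\theta|\le A$, specialize to $\tau=\theta/\sqrt n$ and

$$z_{\ell j}=\overline{z'_{\ell j}}=b_\ell\exp(\mathrm i\gamma_\ell/\ell),\qquad b_\ell=\Big(\frac{\log n}{\sqrt n}\Big)^{1/\ell},\qquad\gamma_\ell=\arccos\frac{\lambda^{1-\ell}\theta}{2\log n}. \tag{19}$$

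Call the resulting kernel $t_{\theta,\omega}$. We have $b_\ell h^{-s}\to0$. So for large $n$, every $t_{\theta,\omega}$ is a transition density in $U$.

(ii) *A symmetry.* Multiplying one function $\omega_{\ell j}$, $1\le j<\ell$, by a constant of modulus one preserves the law of $\omega$. So does conjugating all of them.

Call $\Phi(\tau,z,z')$ *admissible* if it satisfies two requirements. First, it is an $\omega$-expectation of a functional of (18), or a quotient of two such expectations. Second, it is analytic and bounded on a polydisc about zero, with radius and bound independent of $n$.

Let $\Phi_1$ be the Taylor coefficient of $\tau$. For $\ell\ge2$, let $\Phi_\ell$ be that of $z_{\ell1}\cdots z_{\ell\ell}$. By conjugation, $\Phi_\ell$ is also the coefficient of $z'_{\ell1}\cdots z'_{\ell\ell}$.

The rotations show that, in every monomial of $\Phi$, the difference $\deg z_{\ell j}-\deg z'_{\ell j}$ has a value $m_\ell$ that does not depend on $j$. In the polar coordinates of (19), the monomial depends on $\gamma_\ell$ through $\exp(\mathrm im_\ell\gamma_\ell)$. If $m_\ell\ne0$, it is divisible by one of the two products above. With $b=\max(|\tau|,b_2,\dots,b_M)\to0$, Cauchy's estimates thus give

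$$\partial_\tau\Phi=\Phi_1+O(b),\qquad\partial_{\gamma_\ell}\Phi=-2b_\ell^\ell\{\Phi_\ell\sin\gamma_\ell+O(b)\}. \tag{20}$$

Along (19) we have $2b_\ell^\ell\cos\gamma_\ell=\lambda^{1-\ell}\theta/\sqrt n$ and $d\gamma_\ell/d\theta=O(1/\log n)$. Hence, uniformly in $\theta$,

$$\sqrt n\,\frac{d\Phi}{d\theta}=\sum_{\ell=1}^M\lambda^{1-\ell}\Phi_\ell+o(1),\qquad\Phi_\ell=O(1). \tag{21}$$

(iii) *The eigenvalue.* By Remark 1(c), $\Lambda=E_\omega\lambda(t)$ is admissible. First order perturbation gives
$$\Lambda_1=E[g(X_0)^2e(X_0,X_1)f(X_1)]=V_1.$$

To find $\Lambda_\ell$, set $z_{\ell1}=\dots=z_{\ell\ell}=\zeta$ for a small fixed $\zeta>0$, and set all other parameters to zero. Drop the index $\ell$ from $A_{\ell j}$ and $\omega_{\ell j}$, and regard $A_j$ as an integral operator with respect to $dy$. Put $F_{\ell+1}=f$ and $F_j=A_jF_{j+1}$. The phases cancel at each step, so $F_j$ is $\omega_{j-1}$ times a bounded deterministic function.

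Let $w(x)=E[e(X_0,X_1)^2\mid X_0=x]$. Then $F_\ell=\omega_{\ell-1}\beta_hw$. Since $\beta_h^2$ has average one on each cell, $F_1(x)$ converges uniformly to $\int t_0(x,y)\eta(x,y)P^{\ell-2}w(y)\,dy$. By Remark 2,

$$\langle g,F_1\rangle\to E[\eta(X_0,X_1)^2e(X_{\ell-1},X_\ell)^2]. \tag{22}$$

Now consider $PF_j(x)$ for $2\le j\le\ell$, and $A_{j'}F_j(x)$ for $2\le j\le\ell+1$ and $j'\ne j-1$. In each of these integrals a random phase remains. Up to a factor of modulus one, each is a sum of $J$ independent centred terms of size $O(1/J)$. Its mean square is therefore $O(1/J)$.

Put $F=\sum_{j=2}^{\ell+1}(\zeta/\lambda)^{\ell+1-j}F_j$. The terms $A_{j-1}F_j$ and $\lambda F_j$ telescope, leaving

$$\Big(P+\zeta\sum_jA_j-\lambda\Big)F=\lambda^{1-\ell}\zeta^\ell F_1+r_n,\qquad E_\omega\|r_n\|^2=O(1/J).$$

Pair this identity with the left eigenfunction of the perturbed operator, which is $g+O(\zeta)$. Since $F=f+O(\zeta)$, averaging over $\omega$ gives
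$$\Lambda-\lambda=\lambda^{1-\ell}\zeta^\ell\{\langle g,F_1\rangle+O(\zeta)\}+O(J^{-1/2}).$$
By (ii), the left side is $\Lambda_\ell\zeta^\ell+O(\zeta^{2\ell})$. Letting $n\to\infty$ and then $\zeta\to0$ shows that $\Lambda_\ell-\lambda^{1-\ell}\langle g,F_1\rangle\to0$. Writing $\Lambda(\theta)=E_\omega\lambda(t_{\theta,\omega})$, we conclude from (5), (21) and (22) that

$$\sqrt n\,\Lambda'(\theta)\to V_M\quad\text{uniformly in }\theta. \tag{23}$$

We also need the fluctuations in $\omega$. Changing the phases of one cell changes $t_{\theta,\omega}$ by a bounded amount on a set of measure at most $2/J$. Pair the difference of the two operators with the left eigenfunction of one and the right eigenfunction of the other. These eigenfunctions are bounded, and their pairing tends to one. So the eigenvalue changes by $O(1/J)$, and the Efron–Stein inequality gives

$$E_\omega\big(\lambda(t_{\theta,\omega})-\Lambda(\theta)\big)^2=O(1/J)=o(1/n). \tag{24}$$

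(iv) *The information.* Draw $\omega$ without revealing it, and run the chain $t_{\theta,\omega}$ from the initial law $\pi$. The conditional density of $X_{i+1}$ given the past, evaluated at $X_{i+1}$, is

$$q_i=t_0(X_i,X_{i+1})\,\frac{Z(\{1,\dots,i\})}{Z(\{1,\dots,i-1\})}.$$

Here $Z$ is as in Lemma 2, with expectation over $\omega$ for fixed observations, and
$$\xi_l=\frac{t(X_l,X_{l+1})}{t_0(X_l,X_{l+1})}-1.$$
Conditional scores are martingale differences, so the Fisher information is
$$I_n(\theta)=\sum_{i<n}E(\partial_\theta\log q_i)^2.$$

The transition densities are bounded. Hence the probability that some cell contains more than $\Delta$ observations is $O(n^{\Delta+1}/J^\Delta)$. Fix $\Delta$ so that this is $o(n^{-3})$. Since $|\partial_\theta\log q_i|\le Cn$ always, this event contributes $o(1)$ to $I_n$.

Outside this event, each $\xi_l$ shares phases with at most $4\Delta$ others. By Lemma 2, $\Phi=q_i/t_0(X_i,X_{i+1})$ is then admissible, uniformly in the observations. Along (19), $\Phi=1+o(1)$, because $q_i$ is a posterior average of $t_{\theta,\omega}(X_i,X_{i+1})$. So (21) gives $\partial_\theta\log q_i=O(n^{-1/2})$.

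We next compute the coefficients in (21). Clearly $\Phi_1=g(X_i)e(X_i,X_{i+1})$. The coefficient of $z_{\ell1}\cdots z_{\ell\ell}$ in $Z(S)$ is

$$\sum\ \prod_{j=1}^\ell\frac{a_{\ell j}(X_{l_j},X_{l_j+1})}{t_0(X_{l_j},X_{l_j+1})}. \tag{25}$$

The sum runs over distinct $l_1,\dots,l_\ell\in S$ such that $X_{l_j+1}$ and $X_{l_{j+1}}$ lie in the same cell for every $j<\ell$. Nonconstant proper divisors of this monomial have coefficient zero by (ii). Thus $\Phi_\ell$ is the part of (25), for $S=\{1,\dots,i\}$, that comes from tuples containing $i$.

Suppose that $i\ge M$ and that each of $X_{i-M+1},\dots,X_{i+1}$ is alone in its cell among $X_1,\dots,X_{i+1}$. For $i\ge M$ this fails with probability $O(n/J)=o(1)$, so the other cases contribute $o(1)$ to $I_n$. The only possible tuple is now $(i-\ell+1,\dots,i)$, and

$$\Phi_\ell=\eta(X_{i-\ell+1},X_{i-\ell+2})\,e(X_i,X_{i+1})\prod_{l=i-\ell+2}^{i}\beta_h(X_l)^2+o(1).$$

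The last product is within $C\sqrt\epsilon$ of $1$ in $L^2$, with $C$ independent of $\beta$. Indeed, the joint density of these states is bounded, and under Lebesgue measure the squared distance is $(\int\beta^4)^{\ell-1}-1$.

When the products are replaced by $1$, the sum in (21) telescopes to
$$\lambda^{1-M}g(X_{i-M+1})\,e(X_i,X_{i+1}).$$
By Remark 1(a) and $\sup|t_{\theta,\omega}-t_0|\to0$, the law of each window is within $o(1)$ in total variation of its stationary law under $t_0$. So this expression has second moment $V_M+o(1)$. We have proved that

$$\limsup_n\ \sup_\theta I_n(\theta)\le(\sqrt{V_M}+C\sqrt\epsilon)^2. \tag{26}$$

(v) *Conclusion.* Given an estimator $T_n$, let $T_n'$ be its projection onto the interval $\Lambda([-A,A])$. By (23), this interval has length $O(n^{-1/2})$. So for a large fixed $B$,
$$n(T_n'-\Lambda(\theta))^2\le\min\{n(T_n-\Lambda(\theta))^2,B\}.$$

By (24), replacing $\Lambda(\theta)$ by $\lambda(t_{\theta,\omega})$ changes the expectation of the right side by $o(1)$. The same is true of replacing the initial law $\pi$ by the stationary law of $t_{\theta,\omega}$, because the loss is bounded. Both errors are uniform in $T_n$ and $\theta$. Lemma 3, (23) and (26) now give

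$$\mathcal R(U)\ge\frac{V_M^2}{(\sqrt{V_M}+C\sqrt\epsilon)^2+10/A^2}.$$

Letting $A\to\infty$ and $\epsilon\to0$ proves the lower bound.

If $d/2s\notin\{2,3,\dots\}$, then $M=\max(1,\lfloor d/2s\rfloor)$ satisfies the hypotheses of both the lower bound and Theorem 1. The latter gives $\mathcal R(U)\le\sup_{t\in U}V_M(t)$. Since $V_M$ is continuous in $t$, (7) follows. □

**Proof of Theorem 3.** Use (18) with $M=2$, $\tau=0$ and $z_{2j}=\overline{z'_{2j}}=b\exp(\mathrm i\gamma/2)$. The parameter is now $\gamma\in[1,2]$. Take $h\asymp n^{-2/(4s+d)}$ and $b=\epsilon' h^s$, with $\epsilon'>0$ small enough that all these kernels lie in $U$. Since $s<d/4$, we have $J=h^{-d}\ge n^{1+\delta}$ for some $\delta>0$ and all large $n$.

By (20) and step (iii) above, $|\Lambda'(\gamma)|\ge cb^2$ for some $c>0$. The variance of $\lambda(t)$ in $\omega$ is $O(1/J)=o(b^4)$.

As in step (iv), overcrowded cells contribute $o(1)$ to the information. Otherwise, Lemma 2 and (20) bound each conditional score by $Cb^2$. If neither $X_i$ nor $Y_i$ lies in a cell met by an earlier pair, the phases of their cells are still uniform given the past. The conditional density of $Y_i$ is then $t_0(X_i,Y_i)$, and the score is zero. The complementary event has probability $O(n/J)$.

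The total information is therefore at most $Cn^2b^4/J+o(1)=O(1)$. By Lemma 3 and the variance bound, the maximal mean squared error is at least a constant times $b^4\asymp n^{-8s/(4s+d)}$. □

## References

[1] Bickel, P.J. and Ritov, Y. - *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā A, **50** (1988), 381–393.

[2] Birgé, L. and Massart, P. - *Estimation of integral functionals of a density*, Ann. Statist., **23** (1995), 11–29.

[3] Cao, S., Montoya-Castillo, A., Wang, W., Markland, T.E. and Huang, X. - *On the advantages of exploiting memory in Markov state models for biomolecular dynamics*, J. Chem. Phys., **153** (2020), 014105.

[4] Christensen, T.M. - *Nonparametric stochastic discount factor decomposition*, Econometrica, **85** (2017), 1501–1536.

[5] Dereziński, M., Warmuth, M.K. and Hsu, D. - *Unbiased estimators for random design regression*, J. Mach. Learn. Res., **23** (2022).

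[6] Djurdjevac, N., Sarich, M. and Schütte, C. - *Estimating the eigenvalue error of Markov state models*, Multiscale Model. Simul., **10** (2012), 61–81.

[7] Dobrushin, R.L. - *Estimates of semi-invariants for the Ising model at low temperatures*, Amer. Math. Soc. Transl. Ser. 2, **177** (1996), 59–81.

[8] Dorea, C.C.Y. - *Strong consistency of kernel estimators for Markov transition densities*, Bull. Braz. Math. Soc., **33** (2002), 409–418.

[9] Ermakov, S.M. and Zolotukhin, V.G. - *Polynomial approximations and the Monte-Carlo method*, Theory Probab. Appl., **5** (1960), 428–431.

[10] Gill, R.D. and Levit, B.Y. - *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, **1** (1995), 59–79.

[11] Greenwood, P.E. and Wefelmeyer, W. - *Efficiency of empirical estimators for Markov chains*, Ann. Statist., **23** (1995), 132–143.

[12] Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesvári, C. and Wolfer, G. - *Mixing time estimation in reversible Markov chains from a single sample path*, Ann. Appl. Probab., **29** (2019), 2439–2480.

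[13] Kato, T. - *Perturbation Theory for Linear Operators*, Springer, (1966).

[14] Kostic, V., Lounici, K., Novelli, P. and Pontil, M. - *Sharp spectral rates for Koopman operator learning*, Adv. Neural Inf. Process. Syst., **36** (2023).

[15] Löffler, M. and Picard, A. - *Spectral thresholding for the estimation of Markov chain transition operators*, Electron. J. Stat., **15** (2021); arXiv:1808.08153.

[16] Mori, H. - *Transport, collective motion, and Brownian motion*, Progr. Theoret. Phys., **33** (1965), 423–455.

[17] Newey, W.K. and Robins, J.M. - *Cross-fitting and fast remainder rates for semiparametric estimation*, arXiv:1801.09138, (2018).

[18] Ritov, Y. and Bickel, P.J. - *Achieving information bounds in non and semiparametric models*, Ann. Statist., **18** (1990), 925–938.

[19] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. - *Semiparametric minimax rates*, Electron. J. Stat., **3** (2009), 1305–1321.

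[20] Roussas, G.G. - *Nonparametric estimation in Markov processes*, Ann. Inst. Statist. Math., **21** (1969), 73–87.

[21] Sart, M. - *Estimation of the transition density of a Markov chain*, Ann. Inst. H. Poincaré Probab. Statist., **50** (2014), 1028–1068.
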